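# How many solutions can a Bellman equation have?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the set of all continuous solutions to a deterministic discounted Bellman equation, imposing no growth or transversality condition on them. Consider a one-sector technology with sustained growth and a finite continuous return function. We prove that the solution set is path connected if returns have increasing differences, up to an error that vanishes after discounting. There is then no solution, one solution, or a continuum. The bound on the error is sharp. On every such technology, returns of arbitrarily small discounted size can produce any nonempty compact subset of the Hilbert cube that is closed under maxima. In particular, there can be exactly $k$ continuous solutions, for each $k\ge1$. We also prove a connectedness theorem for compact monotone concave operators, which applies in any dimension when returns fall to $-\infty$ at the technological frontier.

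Keywords: Dynamic Programming; Bellman Equation; Multiple Solutions; Concave Operators

JEL Classification: C61, O41

## 1 Introduction

When the state of an economy can grow without bound, the value function need not be the only solution to the Bellman equation (Stokey, Lucas and Prescott 1989). The usual response is to exclude the other solutions. Boyd (1990) does so with a weighted norm, Le Van and Morhaim (2002) with a transversality condition, and Kamihigashi (2014) with an order interval. Rincón-Zapatero and Rodríguez-Palmero (2003), Martins-da-Rocha and Vailakis (2010) and Matkowski and Nowak (2011) use local contractions.

Le Van, Morhaim and Vailakis (2008), henceforth LMV, observe that the Bellman operator becomes monotone and concave after exponentiation. They obtain uniqueness among all continuous functions when invariant compact sets exhaust the state space, and within a restricted class otherwise. Their Remark 3.4(iv) illustrates the restriction with the technology $\Gamma(x)=[0,x/\beta]$ and the return $\ln(x/\beta-y+1)$. The value function is
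$$V(x)=\frac{\ln(1+rx)}{1-\beta},\qquad r=\frac1\beta-1,$$
but their iteration leads to an affine function of slope one.

That line is the tangent to $V$ at $1$, and the point $1$ plays no special role. For every $x_0\ge0$, the function that follows $V$ up to $x_0$ and its tangent afterwards solves the equation. Indeed, the first-order condition holds at $y=x/\beta-r\min\{x,x_0\}$. The second solution thus belongs to a continuum.

We ask whether this is always so. *Can a discounted Bellman equation have exactly two continuous solutions? Which sets occur as the set of all its continuous solutions?*

On the technology of the example, and for finite continuous returns $F$, the answer changes exactly at linear growth.

- If $\max_y|F(x,y)|=o(x)$, the solution set is path connected. It has zero, one or a continuum of elements, and a locally unique solution is globally unique. The same holds without any growth restriction if $F$ has increasing differences, as in the Ramsey model with concave utility (Theorem 3.1).
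- For every $\varepsilon>0$, returns with $|F(x,y)|\le\varepsilon(1+x)$ can produce exactly $k$ solutions, a Cantor set of solutions, or any finite lattice. In fact they produce every nonempty compact solution set that a Bellman equation with continuous data can have, up to isomorphism. These examples satisfy all the hypotheses of Theorem 3.2 of LMV (our Theorem 3.2 and Corollary 3.1).

With the appropriate growth scale, both statements hold for every technology $[0,\varphi(x)]$ with $\varphi$ continuous, strictly increasing and eventually above the diagonal.

Earlier work on multiplicity takes other directions. Bloise, Le Van and Vailakis (2024) trace multiple values to multiple recursive utilities. Hosoya (2022) and You, Molu and Abraham (2025) exhibit families of solutions in continuous-time growth models and in linear-quadratic problems. For undiscounted problems, Akian, Gaubert and Walsh (2009) represent solutions by a Martin boundary. Closest to our question is Bertsekas (2017a, 2017b). He gives undiscounted examples with finitely or infinitely many solutions between two distinguished ones, and notes that a description of the whole solution set is lacking. For discounted problems with finite continuous returns and compact choice sets, we know of no earlier connectedness theorem. Nor do we know an example with a finite number, greater than one, of continuous solutions.

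The idea is the following. A problem truncated to a compact set has a unique solution, which moves continuously as the terminal payoff is raised from one solution to another. This gives a path of approximate solutions. The path survives the removal of the truncation unless jumps form in the limit. Increasing differences rule out such jumps, for a suitable choice of terminal payoffs. Without them, the absence of a jump at a given state becomes a constraint on the solution, and we can prescribe countably many such constraints.

Section 2 contains the abstract results. Subsection 3.1 states the two main theorems. Subsection 3.2 treats returns that fall to $-\infty$ at the frontier, on general state spaces. The longer proofs are in the Appendix.

## 2 A Connectedness Theorem

Let $Y$ be a locally compact separable metric space. We give the space $C(Y)$ of continuous real functions the pointwise order and the topology of uniform convergence on compact sets, which is separable and metrizable. Its nonnegative cone is $C^+(Y)$, and $[f,g]$ denotes an order interval in $C(Y)$. An *increasing path* from $f$ to $g$ is a continuous nondecreasing map $s\mapsto h_s$ from $[0,1]$ into $C(Y)$ with $h_0=f$ and $h_1=g$.

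**Theorem 2.1.** *[Approximation] Let $S\subset C(Y)$. For each $n$, let $s\mapsto h_{n,s}$ be an increasing path from $f$ to $g$. Assume that every sequence $\{h_{n_k,s_k}\}$ with $n_k\to\infty$ has a subsequence converging to an element of $S$. Then $S$ contains an increasing path from $f$ to $g$.*

*Proof.* Let $\mathcal K\subset S\cap[f,g]$ be the set of limits of such sequences. It is compact: given points $w_k\in\mathcal K$, choose $h_{n_k,s_k}$ within distance $1/k$ of $w_k$, with $n_k\ge k$, and apply the hypothesis.

Take a dense sequence $\{y_i\}$ in $Y$ and put $\ell(h)=\sum_i2^{-i}\arctan h(y_i)$. This functional is continuous, and $\ell(h)<\ell(h')$ whenever $h\le h'$ and $h\ne h'$. Let $Q$ be a countable dense subset of $[\ell(f),\ell(g)]$. For $r\in Q$, choose $h_n^r$ on the $n$-th path with $\ell(h_n^r)=r$. Then $r<r'$ implies $h_n^r\le h_n^{r'}$.

Along a diagonal subsequence, $h_n^r\to h^r\in\mathcal K$ for every $r\in Q$. The closure of $\{h^r:r\in Q\}$ is a compact, totally ordered subset of $\mathcal K$. On this set $\ell$ is injective, and its image is $[\ell(f),\ell(g)]$. The inverse of $\ell$, reparametrized, is the required path. ■

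**Theorem 2.2.** *[Connectedness] Let $T$ be an increasing operator on $C^+(Y)$, and let $f\le g$ be fixed points of $T$ with the same zero set. Assume:*

*(P.1) For each $\alpha\in(0,1)$ there is $\gamma\in(\alpha,1]$ such that $T(\alpha h)\ge\gamma Th$ for all $h\in C^+(Y)$.*

*(P.2) $T$ is continuous on $[f,g]$, and $T([f,g])$ is relatively compact.*

*Then there is an increasing path of fixed points from $f$ to $g$.*

*Proof.* Choose continuous functions $\chi_n\ge0$, with compact supports in $\{f>0\}$, that increase to the indicator of this set. Define
$$T_{n,s}h=\chi_nTh+(1-\chi_n)\big((1-s)f+sg\big).$$
This operator satisfies (P.1), is increasing in $h$ and $s$, and maps $[f,g]$ into itself. For fixed $n$ it is jointly continuous on $[0,1]\times[f,g]$, with relatively compact range. Its iterates from $f$ therefore increase to a fixed point $h_{n,s}$, which is nondecreasing in $s$.

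Let $h,h'\in[f,g]$ be fixed points of $T_{n,s}$. They agree outside the support of $\chi_n$ and are positive on it. So the largest $\alpha\in[0,1]$ with $\alpha h\le h'$ is positive. If $\alpha<1$, then $h'\ge T_{n,s}(\alpha h)\ge\gamma h$ with $\gamma>\alpha$, a contradiction. Hence $h\le h'$, and $h=h'$ by symmetry.

Uniqueness and compactness show that $s\mapsto h_{n,s}$ is continuous, with $h_{n,0}=f$ and $h_{n,1}=g$. Moreover,
$$|h_{n,s}-Th_{n,s}|\le(1-\chi_n)g,$$
and the right side tends to zero in $C(Y)$ by Dini's theorem. By (P.2), Theorem 2.1 applies with $S$ the set of fixed points of $T$. ■

**Remark 2.1.** (i) Property (P.1) is the concavity property of LMV, and the uniqueness step is the argument of their Theorem 2.1(ii). Deducing connectedness from uniquely solvable approximations is the idea of the Krasnosel'skii–Perov principle (see Krasnosel'skii and Zabreiko 1984). For connected sets of fixed points in ordered Banach spaces, see Rudolf (2000).

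(ii) The condition on zero sets is needed. The scalar equation $h=\sqrt h$ has exactly two solutions.

## 3 Applications to Dynamic Programming

Let $X$ be a locally compact separable metric space, $\beta\in(0,1)$ a discount factor, $\Gamma$ a correspondence from $X$ to itself, and $F:\operatorname{graph}\Gamma\to\mathbb R\cup\{-\infty\}$ a return function.

**Assumption (H1).** $\Gamma$ is continuous, with nonempty compact values.

The Bellman operator and its multiplicative form are
$$Tv(x)=\max_{y\in\Gamma(x)}\{F(x,y)+\beta v(y)\},\qquad \widehat Th(x)=\max_{y\in\Gamma(x)}e^{F(x,y)}h(y)^\beta .$$
Our object is the set
$$\mathcal S(F)=\{v\in C(X):Tv=v\}.$$
Both operators commute with the pointwise maximum $\vee$, so $\mathcal S(F)$ is closed under $\vee$.

Call a set $S\subset C(X)$ *order connected* if it is closed under $\vee$ and contains an increasing path from $f$ to $g$ whenever $f\le g$ belong to $S$. Any two elements of such a set are joined by a path through their maximum. Hence $S$ has zero, one or a continuum of elements, and it has no isolated point unless it is a singleton.

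### 3.1 Finite returns

**Assumption (H2).** $F$ is real-valued and continuous.

**Assumption (G).** $X=\mathbb R_+$ and $\Gamma(x)=[0,\varphi(x)]$, where $\varphi:\mathbb R_+\to\mathbb R_+$ is continuous and strictly increasing. There is $\bar x>0$ such that $\varphi(x)>x$ for all $x\ge\bar x$.

If the last requirement fails, there are arbitrarily large invariant intervals, and the contraction theorem on each of them shows that $\mathcal S(F)$ is a singleton. Assumption (G) covers the remaining case.

For $j\ge0$ let $K_j=[0,\varphi^j(\bar x)]$, and define
$$\|F\|_j=\max\{|F(x,y)|:x\in K_j,\ y\in\Gamma(x)\},$$
$$\Delta_j=\max\{F(x',y)+F(x,y')-F(x,y)-F(x',y')\},$$
where the second maximum is over $x\le x'$ in $K_j$ and $y\le y'$ in $\Gamma(x)$. We have $0\le\Delta_j\le4\|F\|_j$. The function $F$ has increasing differences exactly when all $\Delta_j$ vanish.

A change of variable simplifies the proofs. Since $\varphi^j(\bar x)\to\infty$, there is an increasing homeomorphism $\sigma$ of $\mathbb R_+$ with $\sigma(\bar x)=1$ and $\sigma(\varphi(x))=\sigma(x)+1$ for $x\ge\bar x$. It suffices to choose $\sigma$ on $K_1$ and extend it by this relation. In all proofs under (G) we may therefore assume that
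$$\varphi(x)=x+1\ \text{ for }x\ge1,\qquad K_j=[0,j+1].\tag{1}$$

#### 3.1.1 Connected solution sets

**Theorem 3.1.** *Assume (H2), (G) and $\lim_j\beta^j\Delta_j=0$. Then $\mathcal S(F)$ is order connected. In particular, the Bellman equation has zero, one or a continuum of continuous solutions, and an isolated continuous solution is the only one.*

Theorem 2.2 does not apply here, because (P.2) can fail. For example, if $F=0$ then $Tv=\beta v\circ\varphi$ for all nondecreasing $v$. We use a different approximation.

Fix $f\le g$ in $\mathcal S(F)$ and put $\omega(x)=\beta^{-\max\{x,1\}}$. Then $\beta\omega(y)\le\omega(x)$ for $y\in\Gamma(x)$. Define
$$w_c=f\vee(g-c\omega)\quad(0\le c<\infty),\qquad w_\infty=f.$$
These functions satisfy $w_c\le Tw_c$, and $c\mapsto w_c$ is continuous from $[0,\infty]$ into $C(X)$.

A finite sequence $\xi=(\xi_0,\dots,\xi_N)$, with $N\ge0$, is *feasible* if $\xi_{t+1}\in\Gamma(\xi_t)$ for $t<N$. Write $R(\xi)=\sum_{t<N}\beta^tF(\xi_t,\xi_{t+1})$, and consider the stopping problem
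$$u_{n,c}(x)=\sup\{R(\xi)+\beta^Nw_c(\xi_N):\ \xi\text{ feasible},\ \xi_0=x,\ \xi_1,\dots,\xi_N\le n\}.\tag{2}$$
The equation
$$u(x)=w_c(x)\vee\max_{0\le y\le\min\{\varphi(x),n\}}\{F(x,y)+\beta u(y)\}$$
defines a contraction on $C[0,n]$ and then determines $u$ on $\mathbb R_+$. Iterating from $w_c$ shows that its continuous solution is $u_{n,c}$. We have $w_c\le u_{n,c}\le g$. Since $Tu_{n,c}\ge Tw_c\ge w_c$,
$$u_{n,c}(x)=Tu_{n,c}(x)\quad\text{whenever }\varphi(x)\le n.\tag{3}$$

**Proposition 3.1.** *Under the assumptions of Theorem 3.1, every sequence $\{u_{n_k,c_k}\}$ with $n_k\to\infty$ has a subsequence that converges in $C(X)$.*

*Proof.* See Appendix. ■

*Proof of Theorem 3.1.* By (2), $u_{n,c}$ is continuous and nonincreasing in $c\in[0,\infty]$, with $u_{n,0}=g$ and $u_{n,\infty}=f$. So $s\mapsto u_{n,(1-s)/s}$ is an increasing path from $f$ to $g$. By (3) and the continuity of $T$, the limits in Proposition 3.1 belong to $\mathcal S(F)$. Theorem 2.1 gives the result. ■

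**Remark 3.1.** (i) The theorem covers every return
$$F(x,y)=U(\varphi(x)-y)+A(x)+B(y)$$
with $U$ concave and $U,A,B$ finite and continuous on $\mathbb R_+$, since then $\Delta_j=0$. It needs no concavity of $\varphi$ and no bound on growth.

(ii) It also covers every continuous $F$ with $\beta^j\|F\|_j\to0$. For $\varphi(x)=x/\beta$ this means that $\max_y|F(x,y)|=o(x)$.

(iii) The theorem does not say which of the three cases occurs in a given model.

#### 3.1.2 Arbitrary solution sets

We now show that the conclusion fails if $\beta^j\Delta_j$ is only assumed to be small. The cube $[0,1]^{\mathbb N}$ carries the product topology and the coordinatewise maximum.

**Theorem 3.2.** *Assume (G). Let $L\subset[0,1]^{\mathbb N}$ be nonempty, compact and closed under $\vee$. Let $\lambda^0\in L$ and $\varepsilon>0$. There is a return function $F$ satisfying (H2) such that:*

*(i) $\beta^j\|F\|_j\le\varepsilon$ for all $j$.*

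*(ii) $\max_{y\in\Gamma(x)}F(x,y)=0$ for all $x$, so the value function is $V=0$.*

*(iii) There is a homeomorphism $\lambda\mapsto v^\lambda$ of $L$ onto $\mathcal S(F)$ with $v^{\lambda\vee\lambda'}=v^\lambda\vee v^{\lambda'}$ and $v^{\lambda^0}=V$.*

We first describe $L$ by inequalities. We then construct returns for which each inequality expresses the continuity of a solution.

Call $b:\mathbb R\to\mathbb R_+$ a *profile* if it is nondecreasing and $b(z)=\beta b(z+1)$ for all $z$. For $i\ge1$, let $e_i(z)$ be the distance from $z$ to the complement of $(1-2^{-i},1-2^{-i-1})$. For $\lambda\in L$, define a continuous profile by
$$b_\lambda(z)=1+2\Big(\frac1\beta-1\Big)\Big[\big(z-\tfrac12\big)^++\sum_i\lambda_ie_i(z)\Big],\qquad 0\le z\le1 .$$
The map $\lambda\mapsto b_\lambda$ is continuous and injective, and it preserves $\vee$. Its image $\mathcal L$ is thus a compact copy of $L$. Each element of $\mathcal L$ equals $1$ on $[0,\frac12]$ and takes values in $[0,1]$ on $D=[-3,0]$.

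Let $\mathcal A$ be the set of continuous nondecreasing functions $a:D\to[1,3]$. Put
$$Pa(z)=\max_{l\in\mathcal L}\Big\{l(z)+\min_D(a-l)\Big\},\qquad z\in D.$$
The function $Pa$ is continuous and nondecreasing, with $0\le Pa\le a$. The map $P$ is nonexpansive in the supremum norm. It is the max-plus projector of Cohen, Gaubert and Quadrat (2004, Theorem 5). The next lemma adapts their separation theorem to profiles and to bounded test functions.

**Lemma 3.1.** *Let $b$ be a profile that is right-continuous at $0$. Then $b\in\mathcal L$ if and only if*
$$\sup_D(b-Pa)\le\sup_D(b-a)\quad\text{for all }a\in\mathcal A.\tag{4}$$
*In that case (4) holds with equality.*

*Proof.* See Appendix. ■

Choose a dense sequence $\{a_j\}_{j\ge1}$ in $\mathcal A$ in which every term occurs infinitely often. Extend $a_j$ and $Pa_j$ continuously to $\mathbb R$, as constants on each side of $D$. Put
$$s_j=4^{-j},\qquad t_j=4^{j+2},\qquad H_j=[\tfrac12s_j,\tfrac32s_j].$$
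The intervals $H_j$ are disjoint and lie in $(0,\frac12)$. Define
$$\pi_j(s)=t_j\operatorname{dist}(s,\mathbb R\setminus H_j),\qquad \rho_{j,t}(s)=3\big(1-t(s-s_j)\big)^+,\qquad \theta_{j,t}(z)=\big(t|z-s_j|-1\big)^+ .$$

Call a state *active* if it has the form $x=t+s$, with $s\in H_j$ and $t\ge t_j$ an integer. The choices at such a state are $y=t+1+z$ with $-t-1\le z\le s$. Set
$$F_0(x,y)=-\beta^{-t}\min\big\{\pi_j(s),\ a_j(z),\ Pa_j(z)+\rho_{j,t}(s),\ \theta_{j,t+1}(z)\big\}.\tag{5}$$
At all other states set $F_0(x,\cdot)=0$. The active intervals form a locally finite family, and $\pi_j$ vanishes at the ends of $H_j$. Hence $F_0$ is continuous. Since $a_j\le3$, we have $\beta^i\|F_0\|_i\le3$ for all $i$.

To read (5), note that the offset $s$ can never increase. The fourth term lets a path advance at no cost while its offset stays in a shrinking neighborhood of $s_j$. The second term is an exit open to all paths. The third is a cheaper exit, useful only to the right of $s_j$. A solution can be continuous at $t+s_j$ only if the cheaper exit brings no advantage, and this is what (4) requires.

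**Proposition 3.2.** *For each $v\in\mathcal S(F_0)$, the running maximum $W(x)=\max_{[0,x]}v$ coincides on $[1,\infty)$ with a profile $b\in\mathcal L$. The map $v\mapsto b$ is a homeomorphism of $\mathcal S(F_0)$ onto $\mathcal L$. Moreover, $\sup_i\beta^i\max_{K_i}|v|<\infty$.*

*Proof.* See Appendix. ■

*Proof of Theorem 3.2.* Taking running maxima preserves $\vee$. So Proposition 3.2 identifies $\mathcal S(F_0)$ with $L$, both topologically and as a semilattice. Let $v^0$ correspond to $\lambda^0$, and for $\eta>0$ put
$$F(x,y)=\eta\,[F_0(x,y)+\beta v^0(y)-v^0(x)].$$
The map $v\mapsto\eta(v-v^0)$ carries $\mathcal S(F_0)$ onto $\mathcal S(F)$, which proves (iii). Claim (ii) is the Bellman equation for $v^0$. Claim (i) holds when $\eta$ is small. ■

**Corollary 3.1.** *Fix a technology satisfying (G) and $\varepsilon>0$. Up to a homeomorphism preserving $\vee$, each of the following is the set $\mathcal S(F)$ for some continuous $F$ with $\sup_j\beta^j\|F\|_j\le\varepsilon$:*

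*(i) any nonempty compact subset of $[0,1]$, such as a set of $k$ points, a convergent sequence with its limit, or the Cantor set;*

*(ii) any nonempty finite join-semilattice;*

*(iii) the solution set of any Bellman equation satisfying (H1)–(H2) on a locally compact separable metric space, provided that this set is nonempty and compact.*

*Proof.* Each set embeds in the cube by a continuous injection preserving $\vee$. In (i), use the first coordinate. In (ii), use one coordinate for each element $w$, equal at $z$ to $0$ if $z\le w$ and to $1$ otherwise. In (iii), use the coordinates $\frac12+\frac1\pi\arctan v(x_i)$, where $\{x_i\}$ is dense in the state space. ■

**Remark 3.2.** (i) By Theorem 3.2(ii), the function $\psi(x)=\max_yF(x,y)$ vanishes. The summability assumption (H3′) of LMV therefore holds, as do the other hypotheses of their Theorem 3.2. These hypotheses place no restriction on the form of a nonempty compact solution set, or on the position of the value function in it.

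(ii) The theorem counts continuous solutions only. We do not claim that the constructed returns are concave or monotone.

### 3.2 Returns unbounded from below

We return to a general state space and allow $F=-\infty$. The multiplicative operator suggests the following condition.

**Assumption (K).** The kernel $\kappa(x,y)$, equal to $e^{F(x,y)}$ on the graph of $\Gamma$ and to $0$ elsewhere, is continuous on $X\times X$.

This holds whenever $X$ is discrete. It also holds in multisector models where $\Gamma(x)=\{y:c(x,y)\ge0\}$ and $F=\ln c$, with $c$ continuous on $X\times X$. The logarithm can be replaced by any continuous utility that tends to $-\infty$ at zero.

**Theorem 3.3.** *Assume (H1) and (K). For any $Z\subset X$, the fixed points of $\widehat T$ in $C^+(X)$ with zero set $Z$ form an order connected set. In particular, there are zero, one or a continuum of them.*

*Proof.* The set is closed under $\vee$. Property (P.1) holds with $\gamma=\alpha^\beta$. If $K$ is compact, so is $\Gamma(K)$, and
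$$\widehat Th(x)=\max_{y\in\Gamma(K)}\kappa(x,y)h(y)^\beta\qquad(x\in K).$$
Thus $\widehat T$ is a continuous operator on $C^+(X)$. For $0\le h\le g$ and $x,x'\in K$,
$$|\widehat Th(x)-\widehat Th(x')|\le\max_{y\in\Gamma(K)}|\kappa(x,y)-\kappa(x',y)|\,g(y)^\beta .$$
The Arzelà–Ascoli theorem gives (P.2), and Theorem 2.2 applies. ■

**Remark 3.3.** Taking $Z=\emptyset$ and passing to logarithms shows that $\mathcal S(F)$ is order connected under (H1) and (K). So Theorem 3.2 has no counterpart on a countable discrete state space with finite choice sets, whatever the growth of returns.

## 4 Appendix-Proofs

### 4.1 Proposition 3.1

*Proof.* We compare upper and lower relaxed limits, as in Barles and Perthame (1987). Step 3 is a quantitative form of the exchange argument for increasing differences (Topkis 1978).

Write $u_k=u_{n_k,c_k}$. Passing to a subsequence, assume that $c_k\to c\in[0,\infty]$. We apply to $-u_k$ the compactness theorem for $\Gamma$-convergence on separable metric spaces (Dal Maso 1993, Theorem 8.5 and Proposition 8.1). It gives a further subsequence and an upper semicontinuous function $\bar u$ such that:

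(a) $\limsup_ku_k(x_k)\le\bar u(x)$ whenever $x_k\to x$;

(b) for each $x$ there is a sequence $x_k\to x$ with $u_k(x_k)\to\bar u(x)$.

Put $\underline u(x)=\inf\{\liminf_ku_k(x_k):x_k\to x\}$. Then $w_c\le\underline u\le\bar u\le g$. Let
$$J=\bar u-\underline u,\qquad d=g-\bar u.$$
If $J=0$, then $u_k(x_k)\to\bar u(x)$ whenever $x_k\to x$, which implies convergence in $C(X)$. Suppose, for a contradiction, that $J$ is positive somewhere.

*Step 1: inequalities for the limits.* Let $x_k\to x$ and $0\le y<\varphi(x)$. A sequence $y_k\to y$ given by (b) eventually satisfies $y_k\in\Gamma(x_k)$. So (3) yields
$$\underline u(x)\ge F(x,y)+\beta\bar u(y)\qquad(0\le y<\varphi(x)).\tag{6}$$
Choosing $\varphi(x_k)$ instead yields
$$\underline u(x)\ge F(x,\varphi(x))+\beta\underline u(\varphi(x)).\tag{7}$$
We also have
$$\bar u(x)=\max_{y\in\Gamma(x)}\{F(x,y)+\beta\bar u(y)\}.\tag{8}$$
For the inequality $\ge$, fix $y\in\Gamma(x)$, apply (6) at $x'>x$, and let $x'\downarrow x$, using $\underline u\le\bar u$ and upper semicontinuity. For the reverse inequality and attainment, take $x_k$ as in (b) and maximizers $y_k$ in (3). Then apply (a) along a convergent subsequence of $\{y_k\}$.

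*Step 2: a jump persists under full accumulation.* If $J(x)>0$, then by (6) the maximum in (8) is attained at $\varphi(x)$. Using (7) and $g=Tg$, we obtain
$$\bar u(x)=F(x,\varphi(x))+\beta\bar u(\varphi(x)),\qquad J(x)\le\beta J(\varphi(x)),\qquad d(x)\ge\beta d(\varphi(x)).\tag{9}$$
Hence $J(\varphi^t(x))\to\infty$. Since $J\le g-f$ is locally bounded, the orbit of $x$ is unbounded. So there is $q\ge1$ with $J(q)>0$, and (9) holds at $q,q+1,q+2,\dots$

Write $\Delta(x)=\Delta_{\lceil x\rceil}$. Choose integers $\tau\ge m\ge1$ such that
$$\beta^md(q)\le\tfrac14J(q),\qquad \beta^r\Delta(q+r+1)\le\tfrac14J(q)\quad\text{for all integers }r\ge\tau .$$
Put $p=q+\tau$, $p_t=p+t$ for $t\ge-m$, and $\delta=\frac14\beta^{-\tau}J(q)>0$. For every $t\ge0$,
$$\beta^tJ(p_t)\ge4\delta,\qquad \beta^t\Delta(p_t+1)\le\delta,\qquad \beta^td(p_{t-m})\le\delta.\tag{10}$$

*Step 3: falling below this orbit is costly.* Let $\xi$ be feasible with $\xi_0\in[p,p+1]$, so that $\xi_t\le p_t+1$ for all $t$. We claim that
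$$\xi_N<p_N\quad\Longrightarrow\quad R(\xi)+\beta^N\bar u(\xi_N)\le\bar u(\xi_0)-3\delta,\tag{11}$$
$$\xi_N<p_{N-m}\quad\Longrightarrow\quad R(\xi)+\beta^Ng(\xi_N)\le\bar u(\xi_0)-\delta.\tag{12}$$

Suppose that $\xi_t\ge p_i$ and $\xi_{t+1}<p_{i+1}$ for some $i\ge-m$. Apply the definition of $\Delta$ to the states $p_i\le\xi_t$ and the choices $\xi_{t+1}\le p_{i+1}$. With (9) and (10), this gives
$$F(\xi_t,\xi_{t+1})\le\big[F(p_i,\xi_{t+1})-\bar u(p_i)\big]+\big[F(\xi_t,p_{i+1})+\beta\bar u(p_{i+1})\big]+\beta^{-t}\delta.\tag{13}$$

To prove (11), take the first $t$ with $\xi_{t+1}<p_{t+1}$, and let $i=t$. By (13), (6), (8) and (10),
$$F(\xi_t,\xi_{t+1})+\beta\bar u(\xi_{t+1})\le-J(p_t)+\bar u(\xi_t)+\beta^{-t}\delta\le\bar u(\xi_t)-3\beta^{-t}\delta .$$
Using (8) at the other dates and summing with the discount factors gives (11).

To prove (12), take the first $t$ with $\xi_{t+1}<p_{t+1-m}$, and let $i=t-m$. By (13) and $g=Tg$,
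$$F(\xi_t,\xi_{t+1})+\beta g(\xi_{t+1})\le d(p_{t-m})+F(\xi_t,p_{t+1-m})+\beta\bar u(p_{t+1-m})+\beta^{-t}\delta .$$
Since $g=Tg$, stopping $\xi$ at date $t+1$ does not lower its payoff under the terminal function $g$. The sequence $\xi'=(\xi_0,\dots,\xi_t,p_{t+1-m})$ is feasible, and (10) gives
$$R(\xi)+\beta^Ng(\xi_N)\le R(\xi')+\beta^{t+1}\bar u(p_{t+1-m})+2\delta .$$
Applying (11) to $\xi'$ proves (12).

*Step 4: the contradiction.* Take $x_k\to p$ with $u_k(x_k)\to\bar u(p)$. We may assume that $x_k\in[p,p+1]$. Indeed, when $x_k<p$, the inclusion $\Gamma(x_k)\subset\Gamma(p)$, equation (3) and the local uniform continuity of $F$ give $u_k(p)\ge u_k(x_k)-o(1)$. By (a), we can then replace $x_k$ by $p$. Note also that $\limsup_k\bar u(x_k)\le\bar u(p)$.

Choose $\xi^k$ within $1/k$ of the supremum (2) at $x_k$. Let $N_k$ be its length and $z_k$ its last state. Since $f=Tf$,
$$R(\xi^k)+\beta^{N_k}f(z_k)\le f(x_k)\to f(p)<\bar u(p).$$
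So for large $k$ we have $c_k<\infty$ and $w_{c_k}(z_k)=g(z_k)-c_k\omega(z_k)$. Put
$$G_k=R(\xi^k)+\beta^{N_k}g(z_k)\le g(x_k),\qquad \Omega_k=\beta^{N_k}\omega(z_k)\le\omega(x_k).$$
Then $G_k-c_k\Omega_k\to\bar u(p)$.

In particular $\liminf_kG_k\ge\bar u(p)$. By (12), $z_k\ge p_{N_k-m}$ for large $k$. This gives $\Omega_k\ge\beta^m\omega(p)$, and therefore $c<\infty$.

Now $g-c\omega\le\underline u\le\bar u$, so
$$R(\xi^k)+\beta^{N_k}\bar u(z_k)\ge G_k-c\Omega_k\to\bar u(p).$$
By (11), $z_k\ge p_{N_k}$ for large $k$, and hence $\Omega_k\ge\omega(p)$. It follows that
$$\bar u(p)\le g(p)-c\omega(p)\le\underline u(p),$$
which contradicts $J(p)>0$. ■

### 4.2 Lemma 3.1

*Proof.* If $b\in\mathcal L$, then $Pa\ge b-\max_D(b-a)$, which is (4). Equality follows from $Pa\le a$.

Conversely, assume (4). Replacing $b$ by its right-continuous version changes neither supremum, because $b$ is right-continuous at $0$. If that version is continuous, it equals $b$. We may thus assume that $b$ is right-continuous.

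Put $\tilde b=b-b(0)+3$. Let $h=\tilde b\vee1$ on $D$ and $h=3$ on $(0,\infty)$. The functions
$$h_k(z)=k\int_z^{z+1/k}h,\qquad z\in D,$$
belong to $\mathcal A$, dominate $\tilde b$ on $D$, and converge pointwise to $h$. By (4), $\tilde b\le Ph_k$ on $D$.

Fix $z\in D$ and choose maximizers in the definition of $Ph_k(z)$. By compactness they have a cluster point $l_z\in\mathcal L$, and
$$\tilde b(z)-l_z(z)\le h(z')-l_z(z')\quad\text{for all }z'\in D.\tag{14}$$
Taking $z=0$ and $z'=-3$ gives $h(-3)\ge2$. Hence $h=\tilde b$ on $D$, and (14) says that $b-l_z$ attains its minimum over $D$ at $z$.

Let $z\in[-2,-1]$, and denote this minimum by $\mu$. Evaluating $b-l_z$ at $z-1$ and $z+1$ gives $\mu\le\beta\mu$ and $\mu\le\mu/\beta$. So $\mu=0$. Thus $l_z(z)=b(z)$, and $l_z\le b$ on $D$ and hence on $\mathbb R$.

The set $\{l\in\mathcal L:l\le b\}$ is nonempty, compact and closed under $\vee$. A maximizer of $\int_Dl$ over this set is therefore its greatest element. That element equals $b$ on $[-2,-1]$, and hence everywhere. ■

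### 4.3 Proposition 3.2

*Proof.* For $v\in C(X)$ with running maximum $W$, write
$$v_t(z)=\beta^tv(t+z),\qquad W_t(z)=\beta^tW(t+z).$$
Let $I_j=\{s:|s-s_j|\le4/t_j\}\subset H_j$. We use three facts about (5):

- $\pi_j\ge4$ on $I_j$;
- $\rho_{j,t}(s)\ge3$ for $s\le s_j$;
- $\theta_{j,t}(z)<3$ if and only if $|z-s_j|<4/t$.

*Step 1: the profile of a solution.* Let $v\in\mathcal S(F_0)$. Since $F_0\le0$, we have $v\le\beta W\circ\varphi$. The right side is nondecreasing, so
$$v\le W\le\beta W\circ\varphi .$$
Both inequalities are equalities at inactive states.

Consequently $W_t(z)$ is nondecreasing in $t$ once $t+z\ge1$, and it is then constant in $t$ if $z$ is an integer. The limit $b(z)=\lim_tW_t(z)$ is therefore finite and nondecreasing in $z$. It satisfies $b(z)=\beta b(z+1)$, which forces $b\ge0$. So $b$ is a profile. Moreover,
$$v_t(s)=W_t(s)=b(s)\quad\text{for }t\ge1\text{ and }s\in[0,1]\setminus\textstyle\bigcup_jH_j.\tag{15}$$
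This set of offsets contains $0$ and the points $\frac74s_j\downarrow0$. Since $W_1$ is continuous and $b$ is monotone, $b$ is right-continuous at $0$.

Let $a$ be one of the functions $a_j$ or $Pa_j$. For $t\ge3$ and $s\in[0,1]$, put
$$E_t(a,s)=\max_{-t-1\le z\le s}\{v_{t+1}(z)-a(z)\}=\max_{-3\le z\le s}\{W_{t+1}(z)-a(z)\}.$$
The two maxima agree because $a$ is nondecreasing, and constant to the left of $-3$. As $t\to\infty$, they increase to
$$E(a,s)=\sup_{-3\le z\le s}\{b(z)-a(z)\}.$$

*Step 2: continuity implies $b\in\mathcal L$.* Fix $j$ and $t\ge t_j$.

First let $s\in I_j$ with $s<s_j$. The minimum in (5) then reduces to $\min\{a_j(z),\theta_{j,t+1}(z)\}$. Let $z$ be an optimal choice at $t+s$. If the minimum equals $a_j(z)$, then $v_t(s)\le E(a_j,s_j)$. Otherwise $\theta_{j,t+1}(z)<3$, so that
$$s_j-\frac4{t+1}<z\le s\qquad\text{and}\qquad v_t(s)\le v_{t+1}(z).$$
In this case $z\in I_j$, and we repeat the argument at $t+1+z$. The offsets never exceed $s<s_j$, so the second case can occur only finitely often. Hence $v_t(s)\le E(a_j,s_j)$.

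Next let $s\in I_j$ with $s>s_j$. The offsets $z_r=\min\{s,s_j+1/r\}$, for $r>t$, describe a feasible path from $t+s$. Its returns are zero, because $\theta_{j,r}(z_r)=0$. For large $r$ we also have $\rho_{j,r}(z_r)=0$, and then
$$v_t(s)\ge v_r(z_r)\ge E_r(Pa_j,0).$$
Hence $v_t(s)\ge E(Pa_j,0)$.

Since $v_t$ is continuous at $s_j$, these two bounds give
$$E(Pa_j,0)\le v_t(s_j)\le E(a_j,s_j)\le E(a_j,0)+b(s_j)-b(0).\tag{16}$$
Each term of $\{a_j\}$ recurs infinitely often, and $b(s_j)\to b(0)$. So (4) holds for every $a_j$, and by density for every $a\in\mathcal A$. Lemma 3.1 gives $b\in\mathcal L$.

By (15), $W_t(0)=W_t(\frac12)=1$ for all $t\ge1$. Thus $W_t=1=b$ on $[0,\frac12]$. Using (15) on $[\frac12,1]$, we conclude that $W=b$ on $[1,\infty)$.

*Step 3: the profile determines the solution.* Let $b\in\mathcal L$. By Lemma 3.1,
$$\mu_j:=\max_D(b-a_j)=\max_D(b-Pa_j)\in[-2,0].$$
Consider any continuous $v$ whose running maximum equals $b$ on $[1,\infty)$. At an active state $t+s$ we have $E_t(a_j,s)=E_t(Pa_j,s)=\mu_j$. Also $v_{t+1}(z)\le1$ for $z\le s$. So $v_{t+1}(z)-\theta_{j,t+1}(z)\le\mu_j$ whenever $\theta_{j,t+1}(z)\ge3$. It follows from (5) that
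$$\beta^tTv(t+s)=\max\Big\{1-\pi_j(s),\ \mu_j,\ \sup_{\substack{z\le s\\|z-s_j|<4/(t+1)}}\big[v_{t+1}(z)-\theta_{j,t+1}(z)\big]\Big\},\tag{17}$$
where an empty supremum is $-\infty$. Every $z$ in the supremum lies in $I_j$. For $s\in I_j$ the first entry can be omitted.

Now let $v$ be a solution with profile $b$. By (17), for $t\ge t_j$ the function $v_t$ is nondecreasing on $I_j$ and at least $\mu_j$ there. Fix $q\in I_j$ with $q>s_j$. For large $t$, (17) shows that $v_t$ is constant on $I_j\cap[q,\infty)$. If $v_{t+1}$ is constant on this interval, then $v_{t+1}-\theta_{j,t+1}$ is nonincreasing on it, so $v_t$ is constant on it too. By backward induction this holds for all $t\ge t_j$.

Letting $q\downarrow s_j$ and using (16), we get
$$\max_{I_j}v_t=v_t(s_j)\le E(a_j,s_j)=\mu_j .$$
Thus $v_t=\mu_j$ on $I_j$. Substituting in (17), and recalling that $v=W$ at inactive states, we find
$$v(x)=\begin{cases}\beta^{-t}\max\{1-\pi_j(s),\mu_j\}&\text{if }x=t+s\text{ is active, with }s\in H_j,\\ b(x)&\text{if }x\ge1\text{ is inactive.}\end{cases}\tag{18}$$
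So $b$ determines $v$ on $[1,\infty)$, and the dependence is continuous. The same is true on $[0,1]$. Indeed, two solutions satisfy $\max_{[0,1]}|v-v'|\le\beta\max_{[0,2]}|v-v'|$, and hence $\max_{[0,1]}|v-v'|\le\max_{[1,2]}|v-v'|$. Formula (18) also gives the asserted growth bound.

*Step 4: every $b\in\mathcal L$ occurs.* Define $v$ on $[1,\infty)$ by (18). It is continuous, because $\pi_j$ vanishes at the ends of $H_j$ and $b=1$ on $H_j$.

To extend $v$, consider the continuous nondecreasing functions $h$ on $[0,2]$ that equal $b$ on $[1,2]$. Replacing $h$ by $\beta h\circ\varphi$ on $[0,1]$ is a contraction of this complete set into itself. Let $v$ be its fixed point on $[0,2]$.

On $[1,\infty)$ we have $v\le b$, with equality at inactive states, and $b$ is constant on each interval $[t,t+\frac12]$. So the running maximum of $v$ equals $v$ on $[0,2]$ and $b$ on $[1,\infty)$. At inactive states it follows that $Tv=\beta W\circ\varphi=v$. At active states $Tv=v$ by (17), since $v_{t+1}=\mu_j$ on $I_j$. Thus $v\in\mathcal S(F_0)$.

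The map $b\mapsto v$ is a continuous bijection from the compact set $\mathcal L$ onto $\mathcal S(F_0)$, and hence a homeomorphism. ■
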